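\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Zero-Sum Semi-Markov Games without Contraction:\\ The Value and the Memory of Nearly Optimal Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies two-person zero-sum semi-Markov games on Polish spaces with state-action-dependent discount factors. Yu, Guo and Xia solved these games under a regularity condition, a positive lower bound on the discount factors, and a drift condition that makes the Shapley operator a contraction. We keep a continuity-compactness condition and replace the other three by one non-strict Lyapunov inequality with a weight $w$. For finite action sets, such a weight exists exactly when the expected payoff always converges absolutely. We first prove that the game has a Borel value. The Shapley equation may have many solutions, and the value is the only $w$-bounded one fixed by two optimal stopping operators. Applying these in turn $k$ times to any $w$-bounded function gives the value within $w/k$, and this order is sharp. Next, for every initial distribution, each player has a strategy with one bit of memory, and also a Markov strategy, that is optimal within $\eps w$ at almost every initial state. Stationary strategies do as well if the accumulated discount is infinite under all pure stationary pairs, and exactly optimal ones exist under a transversality condition on these pairs. Finally, examples show that the memory, the null set and the error $\eps$ cannot be removed in general.
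\end{abstract}

\noindent\textbf{Keywords:} Semi-Markov game, state-action-dependent discount factor, Shapley equation, recursive game, one-bit strategy.

\section{Introduction}\label{sec1}

Zero-sum stochastic games, which go back to \citet{Shapley}, describe two opponents who jointly control a random system. In a \emph{semi-Markov game} (SMG) the players act at the jumps of the system, and their actions also determine the law of the time to the next jump.

Discounted SMGs are usually solved by a contraction argument. \citet{Lal} treat countable state spaces and bounded payoffs, and \citet{Luque} treats Borel spaces and weighted norms. Variable discount factors are considered in discrete time by \citet{Gonzalez} and for SMGs by \citet{YGX}. The main theorem of the last paper assumes that sojourn times are uniformly not too short, that the discount factors have a positive lower bound, and that a weight function grows strictly more slowly than payoffs are discounted. It yields a value, which is the unique weighted-bounded solution of the \emph{Shapley equation}, and optimal stationary strategies. The recent work of \citet{Feng} on games with stopping also rests on a contraction. Other results require a constant discount factor \citep{JN} or uniform absorption \citep{Dufour}, under hypotheses different from ours.

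Without contraction, the model includes the \emph{recursive games} of \citet{Everett}, and the relevant literature falls into three groups. The first concerns finite state spaces, where stationary $\eps$-optimal strategies exist \citep{Everett,LiSorin}. The second concerns the existence of a value on infinite state spaces. For countably many states and finitely many actions, this follows from \citet{Martin} and \citet{MS98}; see \citet{Ashkenazi} for one-sidedly unbounded payoffs. On Borel spaces, \citet{Nowak} treats payoffs of one sign. \citet{MS93} treat limsup payoffs when one player has finite action sets, and obtain an upper analytic value and universally measurable strategies by a transfinite iteration of leavable games.

The third group concerns simple strategies on countable state spaces. Stationary strategies are studied by \citet{Secchi} and \citet{Flesch}. They need not be $\eps$-optimal at all states simultaneously, even for reachability \citep{NR}. \citet{Kiefer} prove that one bit of memory is enough in reachability games with finite action sets. Their later work on B\"uchi objectives \citep{Kiefer2} notes that its proofs do not extend to uncountable state spaces. For one-player Borel models, see \citet{Schal}.

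In this paper the state space is Polish, both players have compact action sets, and payoffs may be unbounded in both directions. The discount factor may vanish and the decision epochs may accumulate. Apart from continuity in the actions, we assume only a Lyapunov inequality with a weight $w$ (Assumption~\ref{ass1}). The contributions are as follows.

(1) We prove that the game has a Borel value and $\eps$-optimal Borel strategies, with errors measured in units of $w$. The value is characterized among the $w$-bounded solutions of the Shapley equation by two stopping problems. Solving these alternately $k$ times gives a weighted error of at most $1/k$, whatever the model.

(2) We prove that one bit of memory, with no step counter, suffices for $\eps$-optimal play at almost every state, relative to any prescribed initial distribution. A step counter with no other memory also suffices. No exceptional set is needed if the state space is countable or the transitions have densities. This carries the one-bit theorem of \citet{Kiefer} from countable reachability games to signed, unbounded payoffs on Polish spaces.

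(3) We give two conditions on pure stationary pairs. The first makes stationary strategies $\eps$-optimal in the same sense. The second gives optimal stationary strategies and uniqueness in the Shapley equation, and it follows from the hypotheses of \citet{YGX}.

To our knowledge, the characterization and the bound in (1), and the one-bit theorem for signed payoffs, are new even for countable state spaces. Several tools are borrowed. The normalization below is Doob's $h$-transform. Stopping problems are used in the spirit of \citet{DS} and \citet{MS93}, and strict subsolutions in that of \citet{Everett}. The idea of alternating between two strategies on a sequence of layers comes from \citet{Kiefer}, who build on \citet{Ornstein}.

Section~\ref{sec2} describes the model, and Section~\ref{sec3} proves the main theorem. Section~\ref{sec4} treats the approximation of the value, Section~\ref{sec5} contains the examples, and Section~\ref{sec6} concludes.

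\section{Two-Person Zero-Sum Semi-Markov Game Model}\label{sec2}

\noindent Notation: $\PP(E)$ is the set of Borel probability measures on $E$, with the weak topology. We write $\vee$ and $\wedge$ for maximum and minimum, $u^+=u\vee0$, and $\N=\{0,1,\dots\}$.

The model is the collection $\{X,A,B,(A(x),B(x),x\in X),Q,\alpha,r\}$, with the following components.

\noindent$\bullet$ The state space $X$ and the action spaces $A,B$ are Polish. The admissible sets $A(x)\subset A$ and $B(x)\subset B$ are nonempty, and $K:=\{(x,a,b):a\in A(x),\,b\in B(x)\}$ is Borel.

\noindent$\bullet$ $Q(dt,dy|x,a,b)$ is a Borel stochastic kernel on $[0,\infty)\times X$ given $K$. It is the joint law of the sojourn time and the next state. We put $H(t|x,a,b):=Q([0,t]\times X|x,a,b)$.

\noindent$\bullet$ The discount factor $\alpha:K\to[0,\infty)$ and the payoff rate $r:K\to\mathbb R$ are Borel. Player 1 (P1) receives $r$ from player 2 (P2).

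A history is $h_n=(t_0,x_0,a_0,b_0,\dots,t_n,x_n)$, where $0=t_0\le t_1\le\cdots$ are the decision epochs. A strategy $\pi^1$ of P1 is a sequence of Borel kernels $\pi^1_n(da|h_n)$ concentrated on $A(x_n)$, and similarly for P2. An initial state $x$ and a pair $(\pi^1,\pi^2)$ determine the law of the process $(t_n,X_n,A_n,B_n)$. Its expectation is denoted by $\E_x^{\pi^1,\pi^2}$, or simply $\E$.

\begin{definition}
A strategy is \emph{Markov} if its mixed action at stage $n$ depends only on $(n,X_n)$, and \emph{stationary} if it depends only on $X_n$. It is \emph{pure} if all its mixed actions are Dirac measures. It is a \emph{one-bit strategy} if its mixed action is a fixed Borel function of $(X_n,\beta_n)$, where $\beta_0=0$ and $\beta_{n+1}\in\{0,1\}$ is a fixed Borel function of $(X_n,\beta_n,X_{n+1})$.
\end{definition}

The letters $f$ and $g$ denote stationary strategies of P1 and P2. Put $\alpha_n:=\alpha(X_n,A_n,B_n)$ and $D_n:=\exp\big(-\sum_{i<n}\alpha_i(t_{i+1}-t_i)\big)$. The expected discounted payoff is
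\begin{equation}\label{payoff}
V(x,\pi^1,\pi^2):=\E_x^{\pi^1,\pi^2}\Big[\sum_{n\ge0}D_n\int_{t_n}^{t_{n+1}}e^{-\alpha_n(t-t_n)}\,r(X_n,A_n,B_n)\,dt\Big].
\end{equation}
This is the criterion of \citet{YGX}, with nothing paid after $\lim_nt_n$. With the convention $0\cdot\infty=0$, define
\begin{align*}
c(x,a,b)&:=r(x,a,b)\int_0^\infty e^{-\alpha(x,a,b)t}\big(1-H(t|x,a,b)\big)\,dt,\\
Pu(x,a,b)&:=\int e^{-\alpha(x,a,b)t}u(y)\,Q(dt,dy|x,a,b).
\end{align*}
When \eqref{payoff} converges absolutely, it equals $\E\sum_nD_n\,c(X_n,A_n,B_n)$.

The game has a \emph{value} $V^*$ if $\sup_{\pi^1}\inf_{\pi^2}V=\inf_{\pi^2}\sup_{\pi^1}V=V^*$ on $X$. Errors are measured with the weight $w$ of Assumption~\ref{ass1} below.

\begin{definition}\label{def2}
A strategy $\pi^1$ is \emph{$\eps$-optimal at $x$} if $V(x,\pi^1,\pi^2)\ge V^*(x)-\eps w(x)$ for all $\pi^2$, and symmetrically for P2. It is \emph{optimal} if it is $0$-optimal at every state. A class of strategies is \emph{sufficient} if, for all $\eps>0$ and $\nu\in\PP(X)$, it contains a strategy that is $\eps$-optimal at every state outside a $\nu$-null Borel set.
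\end{definition}

\section{Optimality Analysis}\label{sec3}

For a Borel function $w:X\to[1,\infty)$, let $B_w(X)$ be the space of Borel functions $u$ with $\|u\|_w:=\sup_x|u(x)|/w(x)<\infty$.

\begin{assumption}\label{ass1}
There is a Borel function $w:X\to[1,\infty)$ such that
\[
|c(x,a,b)|+Pw(x,a,b)\le w(x),\qquad (x,a,b)\in K.
\]
\end{assumption}

\begin{assumption}\label{ass2}
For each $x\in X$:

(a) $A(x)$ and $B(x)$ are compact;

(b) $c(x,a,b)$ is upper semicontinuous in $a$ and lower semicontinuous in $b$;

(c) $Pu(x,a,b)$ is separately continuous in $a$ and in $b$ for every $u\in B_w(X)$.
\end{assumption}

Iterating Assumption~\ref{ass1} gives $\E\sum_nD_n|c(X_n,A_n,B_n)|\le w(x)$, so \eqref{payoff} converges absolutely.

For comparison, \citet{YGX} assume the following, for a weight $\omega\ge1$ and positive constants $\theta,\delta,\alpha_0,M,\eta$.
\begin{itemize}
\item[(Y1)] $H(\theta|x,a,b)\le1-\delta$ on $K$.
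\item[(Y2)] $\alpha\ge\alpha_0$ and $|r|\le M\omega$.
\item[(Y3)] $\int\omega(y)Q([0,t],dy|x,a,b)\le\eta\,\omega(x)H(t|x,a,b)$ for all $t$, and $\eta\gamma<1$, where $\gamma:=1-\delta+\delta e^{-\alpha_0\theta}$.
\item[(Y4)] The action sets are compact, $r$ is semicontinuous as in (b), $\alpha$ and $H(t|\cdot)$ are continuous, and $\int u(y)Q([0,t],dy|x,a,b)$ is separately continuous in $a$ and $b$ for $u\in B_\omega(X)$.
\end{itemize}

\begin{proposition}\label{prop1}
(a) Conditions (Y1)--(Y4) imply Assumptions~\ref{ass1} and~\ref{ass2} with $w$ a multiple of $\omega$, and $\E[D_nw(X_n)]\to0$ under all strategies.

(b) If $|r|\le M\alpha$, then Assumption~\ref{ass1} holds with $w\equiv M\vee1$.

(c) If all action sets are finite, then Assumptions~\ref{ass1} and~\ref{ass2} hold for some $w$ if and only if \eqref{payoff}, with $|r|$ in place of $r$, is finite for all $x,\pi^1,\pi^2$.
\end{proposition}

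\begin{proof}
Where $\alpha>0$, Fubini's theorem gives
\[
Pu=\int_0^\infty\alpha e^{-\alpha t}\int u(y)\,Q([0,t],dy|\cdot)\,dt,\qquad c=r\,\frac{1-P1}{\alpha}.
\]
The second identity gives (b), since in (b) we have $c=0$ where $\alpha=0$.

In (a), the first identity gives $P1\le\gamma$ and $P\omega\le\eta\gamma\omega$. Also $|c|\le M\omega/\alpha_0$. Hence $w=\big(1+M/(\alpha_0(1-\eta\gamma))\big)\omega$ satisfies Assumption~\ref{ass1}, and $\E[D_nw(X_n)]\le(\eta\gamma)^nw(x)$. Assumption~\ref{ass2} follows from the two identities by dominated convergence.

In (c), only the ``if'' part needs proof. Put $W_0=0$ and $W_{n+1}=\max_{a,b}(|c|+PW_n)$. These Borel functions increase to a limit $W$ with $|c|+PW\le W$, and $W_n$ is the $n$-stage payoff for $|r|$ of a pair of pure Markov strategies. If $W(x)=\infty$, choose for each $j\ge1$ such a pair with payoff at least $8^j$ at $x$. Let the players independently use their $j$th strategies with probability $2^{-j}$. By Kuhn's theorem these mixtures are equivalent to strategies. Their payoff is at least $\sum_j4^{-j}8^j=\infty$, a contradiction. So $w=1+W$ is finite and satisfies Assumption~\ref{ass1}. Assumption~\ref{ass2} is automatic.
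\end{proof}

Assumptions~\ref{ass1} and~\ref{ass2} are in force for the rest of this section. For $u\in B_w(X)$ put $G(u,x,a,b):=c(x,a,b)+Pu(x,a,b)$. Extend $G$ and $P$ to mixed actions by integration, and define
\begin{gather*}
Tu(x):=\sup_{\mu\in\PP(A(x))}\ \inf_{b\in B(x)}G(u,x,\mu,b),\\
T_fu(x):=\inf_{b\in B(x)}G(u,x,f(x),b),\qquad M_fu(x):=\sup_{b\in B(x)}Pu(x,f(x),b).
\end{gather*}
The Shapley equation is $Tu=u$. We shall select among its solutions with the two operators
\begin{equation}\label{LG}
\begin{aligned}
\Lambda u&:=\lim_n\Lambda_nu,&\Lambda_0u&:=u\wedge0,&\Lambda_{n+1}u&:=(u\wedge0)\vee T\Lambda_nu,\\
\Gamma u&:=\lim_n\Gamma_nu,&\Gamma_0u&:=u\vee0,&\Gamma_{n+1}u&:=(u\vee0)\wedge T\Gamma_nu.
\end{aligned}
\end{equation}
The first describes a game in which P1 may stop and receive $u\wedge0$. The second describes a game in which P2 may stop and pay $u\vee0$.

\medskip
\noindent\textbf{Normalization.} Replace $c$ by $\hat c=c/w$, and replace $Q$ by the subprobability kernel
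\[
\hat Q(dt,dy|x,a,b)=e^{-\alpha(x,a,b)t}\,\frac{w(y)}{w(x)}\,Q(dt,dy|x,a,b).
\]
The missing mass is sent to a cemetery $\Delta$, where \emph{every function is given the value $0$}. The strategies are unchanged. By induction on $n$, for every nonnegative Borel function $F$ of $(h_n,a_n,b_n)$,
\begin{equation}\label{change}
\E_x[D_nw(X_n)F]=w(x)\,\hat\E_x[F;\,X_n\ne\Delta].
\end{equation}
Thus $V/w$ is the expected undiscounted sum of the payoffs $\hat c$. Each of the above operators, say $T$, becomes $u\mapsto T(wu)/w$.

In Lemmas~\ref{lem1}--\ref{lem6} we drop the hats and consider an arbitrary \emph{normalized game}. This is an undiscounted game with a subprobability kernel that satisfies Assumption~\ref{ass2} with $w\equiv1$, and
\begin{equation}\label{norm}
|c|+P1\le1 .
\end{equation}
All functions on $X$ in these lemmas are bounded and Borel. We write $c_i=c(X_i,A_i,B_i)$ and $R_n=\sum_{i<n}c_i$. Then $\E\sum_{i<n}|c_i|+\Pr(X_n\ne\Delta)\le1$ and $V=\E R_\infty$. If P1 uses $f$ while the state stays in a set on which $T_fu\ge u$, then $R_n+u(X_n)$ is a submartingale during that time. It is dominated by $\sum_i|c_i|$ plus a constant, so optional stopping applies.

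We use two standard selection results for a Borel subset of a product of Polish spaces whose sections are compact. First, its projection is Borel, and it has countably many Borel selectors that are dense in each nonempty section \citep[Section~28]{Kechris}. Second, if a real Borel function on it is lower semicontinuous on each section, then the minimum over sections is Borel and is attained by a Borel selector \citep{BP}.

\begin{lem}\label{lem1}
(a) The functions $Tu$, $T_fu$ and $M_fu$ are Borel. There are $f,g$ with $T_fu=Tu=\max_aG(u,\cdot,a,g(\cdot))$. The supremum in $M_fu$ is attained by a pure stationary strategy.

(b) The operators $T$, $T_f$ and $M_f$ are monotone and preserve bounded pointwise convergence.

(c) If $\Phi(t)=st-e$ with $s>0$ and $|s-1|\le e$, then $T\Phi(u)\ge\Phi(Tu)$ and $T_f\Phi(u)\ge\Phi(T_fu)$.
\end{lem}

\begin{proof}
(a) By Fatou's lemma and the portmanteau theorem, $G(u,x,\mu,\lambda)$ is upper semicontinuous in $\mu\in\PP(A(x))$ and lower semicontinuous in $\lambda\in\PP(B(x))$. It is affine in each variable and both sets are compact, so it has a saddle point \citep{Fan}. The function $\min_bG(u,x,\mu,b)$ is Borel in $(x,\mu)$ by the second selection result. It is upper semicontinuous in $\mu$, being an infimum of such functions. A second application shows that $Tu$ is Borel and gives $f$. The remaining claims follow in the same way.

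(b) Monotonicity is clear. Let $u_n\to u$ monotonically. For fixed $x$ and $\mu$, Dini's theorem shows that $P|u_n-u|(x,\mu,b)\to0$ uniformly in $b$. This settles $T_f$ and $M_f$. For increasing sequences it also settles $T$, on taking the supremum over $\mu$. For decreasing sequences, use the minimax equality and exchange the players. A general sequence lies between $\inf_{i\ge n}u_i$ and $\sup_{i\ge n}u_i$.

(c) By \eqref{norm}, $c+P\Phi(u)=s(c+Pu)+(1-s)c-eP1\ge s(c+Pu)-e$.
\end{proof}

The sequences in \eqref{LG} are monotone and bounded by $1\vee\sup|u|$. By Lemma~\ref{lem1}(b),
\begin{equation}\label{extremal}
\begin{aligned}
&\Lambda u\text{ is the least function $y$ with } y\ge u\wedge0\text{ and }y\ge Ty,\\
&\Gamma u\text{ is the greatest function $z$ with } z\le u\vee0\text{ and }z\le Tz.
\end{aligned}
\end{equation}

Let $\cS$ be the set of functions $u$ that P1 can \emph{secure}: for every $\eps>0$ he has a strategy $\pi^1$ with $V(x,\pi^1,\pi^2)\ge u(x)-\eps$ for all $x$ and $\pi^2$. The last assertion of the next lemma is the substitute for contraction.

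\begin{lem}\label{lem2}
(a) The set $\cS$ contains $-1$. It is closed under passing to a smaller function, under bounded countable suprema, and under $T$.

(b) If $u\in\cS$, $z\le Tz$ and $z\le u\vee0$, then $z\in\cS$.

(c) If $e\ge0$ and $u-e\in\cS$, then $\Lambda u-e$, $\Gamma u-e$ and $\Gamma\Lambda u-\dfrac{e}{1+e}$ belong to $\cS$.
\end{lem}

\begin{proof}
(a) We always have $V\ge-1$. For $u=\sup_ju_j$, use the strategy for the first $j$ with $u_j(X_0)>u(X_0)-\eps$. For $Tu$, use an $f$ with $T_fu=Tu$ once, and then start a strategy for $u$.

(b) Take $f$ with $T_fz\ge z$, and let $\tau$ be the first $n$ with $z(X_n)>0$. Let P1 use $f$ before $\tau$ and start a strategy guaranteeing $u-\eps$ at $\tau$. We have $z(X_n)\le0$ for $n<\tau$, and $z(X_\tau)\le u(X_\tau)$ if $\tau<\infty$. Therefore
\[
z(x)\le\E[R_{\tau\wedge n}+z(X_{\tau\wedge n})]\le\E\big[R_{\tau\wedge n}+u(X_\tau)1_{\{\tau\le n\}}\big].
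\]
As $n\to\infty$, the right side tends to a limit that exceeds the payoff by at most $\eps$.

(c) Let $\Phi(t)$ be either $t-e$ or $(1+e)t-e$. In both cases $\Phi(u\wedge0)\le u-e$, so $\Phi(u\wedge0)\in\cS$. By Lemma~\ref{lem1}(c),
\[
\Phi(\Lambda_{n+1}u)\le\Phi(u\wedge0)\vee T\Phi(\Lambda_nu).
\]
Induction and (a) give $\Phi(\Lambda u)\in\cS$. Thus both $\Lambda u-e$ and $(1+e)\Lambda u-e$ are in $\cS$.

The function $z=\Gamma u-e$ satisfies $z\le Tz$ and $z\le(u-e)\vee0$, so it is in $\cS$ by (b). Finally, let $e'=e/(1+e)$ and $z=\Gamma\Lambda u-e'$. Then $z\le Tz$ and
\[
z\le(\Lambda u-e')^+\le(1+e)(\Lambda u-e')^+=\big((1+e)\Lambda u-e\big)^+ .
\]
So (b) applies again.
\end{proof}

\begin{lem}\label{lem3}
The normalized game has a Borel value $v$, with $|v|\le1$, which both players can secure. It satisfies $Tv=\Lambda v=\Gamma v=v$. For every $u$ and $k\ge1$,
\begin{equation}\label{rate}
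-\frac1{k+1}\le v-(\Gamma\Lambda)^ku\le\frac1k .
\end{equation}
\end{lem}

\begin{proof}
Put $u_k=(\Gamma\Lambda)^ku$. We have $(u\wedge0)-1\in\cS$ and $\Lambda u=\Lambda(u\wedge0)$. The map $e\mapsto e/(1+e)$ sends $1/j$ to $1/(j+1)$. Hence Lemma~\ref{lem2}(c) gives $u_k-1/(k+1)\in\cS$.

Let $\cS'$ be the set of upper bounds that P2 can secure. Exchanging the players and the sign of $c$ exchanges $\Lambda$ and $\Gamma$. So $u+e\in\cS'$ implies that $\Lambda u+e$, $\Gamma u+e$ and $\Lambda\Gamma u+e/(1+e)$ are in $\cS'$. Now $(\Lambda u)^++1\in\cS'$ and $u_k=\Gamma(\Lambda\Gamma)^{k-1}\big((\Lambda u)^+\big)$. Therefore $u_k+1/k\in\cS'$.

The lower and upper values thus lie between $u_k-1/(k+1)$ and $u_k+1/k$ for all $k$. Hence they coincide, \eqref{rate} holds, and $v$ is a uniform limit of Borel functions. Moreover $v\in\cS\cap\cS'$, and no other function belongs to this intersection. By Lemma~\ref{lem2} and its counterpart for P2, the functions $Tv$, $\Lambda v$ and $\Gamma v$ belong to it.
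\end{proof}

We turn to simple strategies. Fix $\nu\in\PP(X)$, $\kappa\in(0,1/2)$ and $f_0$ with $T_{f_0}v=v$. Put
\[
\psi:=v\wedge0,\qquad p_0:=(1-\kappa)v-\kappa .
\]
By Lemma~\ref{lem1}(c) and $|v|\le1$,
\begin{equation}\label{p0}
T_{f_0}p_0\ge p_0,\qquad (v-2\kappa)\vee(\psi-\kappa)\le p_0\le v .
\end{equation}
The strategy $f_0$ preserves the value but may never collect it. We shall combine it with strategies $f_j$ that do collect it, each attached to a function $p_j$. Where $v$ is not small, the factor $1-\kappa$ makes a switch away from $f_0$ strictly profitable.

\begin{lem}\label{lem4}
P1 has a one-bit strategy that guarantees $v(x)-3\kappa$ for $\nu$-almost every $x$.
\end{lem}

\begin{proof}
\emph{Step 1: a reference measure.} Let $a_i(x)$ and $b_j(x)$, $i,j\ge1$, be Borel selectors dense in $A(x)$ and $B(x)$. Put
\[
\bar P(N|x)=\sum_{i,j}2^{-i-j}P1_N(x,a_i(x),b_j(x)),\qquad m=\sum_{n\ge0}2^{-n}\nu\bar P^n .
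\]
Then $m$ is finite, $\nu\le m$ and $m\bar P\le2m$. By separate continuity, $\bar P(N|x)=0$ implies $P1_N(x,a,b)=0$ for all $a,b$. So if $m(N)=0$, then for $m$-almost every $x$ no pair of actions leads into $N$ with positive probability.

This has two consequences. First, by Lemma~\ref{lem1}(b), $T$ preserves bounded $m$-a.e.\ convergence. Second, every $m$-null Borel set is contained in one that cannot be entered from its complement. To obtain it, adjoin $\{x:\bar P(N|x)>0\}$ to $N$, repeat, and take the union.

\emph{Step 2: layers.} For a Borel set $C$ and $n\ge1$, define $y_0=\psi$ and
\[
y_{i+1}=\psi\vee(Ty_i-n^{-2})\ \text{ on }C,\qquad y_{i+1}=\psi\ \text{ off }C,
\]
and put $y^{n,C}:=y_n$. The $y_i$ increase with $i$ and with $C$, and $\psi\le y_i\le v$. Hence
\[
Ty^{n,C}\ge y^{n,C}+n^{-2}\quad\text{on }\{y^{n,C}>\psi\}.
\]
Also $y^{n,X}\ge\Lambda_nv-1/n$, so $y^{n,X}\to v$ by Lemma~\ref{lem3}. If $1_{C_l}\to1_C$ pointwise, or $m$-a.e., then $y^{n,C_l}\to y^{n,C}$ in the same sense.

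Let $\sigma=\kappa^2/2$, $\eps_j=2^{-j}\sigma$ and $\delta_1=1$. Given $\delta_j$, choose $n_j$ with $m(y^{n_j,X}\le v-\eps_j)<\delta_j$, and put
\[
F_j(C):=\{y^{n_j,C}\ge v-\eps_j\}.
\]
There is $\delta_{j+1}\in(0,\delta_j/2]$ such that
\begin{equation}\label{delta}
m(X\setminus C)\le\delta_{j+1}\ \Longrightarrow\ m(X\setminus F_j(C))\le\delta_j .
\end{equation}
Otherwise there would be sets $C_l$ with $m(X\setminus C_l)\le2^{-l}$ and $m(X\setminus F_j(C_l))>\delta_j$. The Borel--Cantelli lemma would give $y^{n_j,C_l}\to y^{n_j,X}$ a.e., contradicting the choice of $n_j$.

For $l\ge j$, the sets $F_jF_{j+1}\cdots F_l(X)$ decrease in $l$. Let $S_j$ be their intersection. By \eqref{delta}, $m(X\setminus S_j)\le\delta_j\to0$. Continuity in $C$ gives $S_j\subset F_j(S_{j+1})$. Put $u_j=y^{n_j,S_{j+1}}$ and $\rho_j=n_j^{-2}$, and choose $f_j$ with $T_{f_j}u_j=Tu_j$. Then $u_j\le v$ and
\begin{equation}\label{layers}
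u_j\ge v-\eps_j\text{ on }S_j,\qquad u_j=\psi\text{ off }S_{j+1},\qquad T_{f_j}u_j\ge u_j+\rho_j\text{ on }\{u_j>\psi\}.
\end{equation}
By Step 1, there is a Borel set $X'\subset\bigcup_jS_j$ of full $m$-measure which the play cannot leave except for $\Delta$. We work on $X'$, and let P1 use $f_0$ elsewhere.

\emph{Step 3: the strategy.} For $j\ge1$ put $p_j=u_j-\kappa-\sum_{i<j}\eps_i$, and set $\rho_0=0$. For $x\in X'$ let $k=k(x)$ be the least $j$ with $x\in S_j$. By \eqref{p0} and \eqref{layers}, the following hold at $x$.
\begin{itemize}
\item[(i)] If $j>k$, then $p_j\le v-\kappa-\sum_{i\le k}\eps_i\le p_k$.
\item[(ii)] If $j\ge1$ and $u_j=\psi$, then $p_j\le p_0$. In particular, $p_j\le p_0$ for $j\le k-2$.
\item[(iii)] If $v>\kappa$, then $p_k-p_0\ge\kappa v-\sigma>\sigma$.
\item[(iv)] If $j=0$ or $p_j>p_0$, then $T_{f_j}p_j\ge p_j+\rho_j$.
\end{itemize}
For an old index $j\ge0$ and a new state $x$, define a new index $I(j,x)$ as follows.
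\begin{itemize}
\item If $v(x)\le\kappa$, it is the least maximizer of $i\mapsto p_i(x)$, which exists by (i).
\item If $v(x)>\kappa$, it is $j$ when $j=k(x)-1$ and $p_j(x)>p_0(x)$, and it is $k(x)$ otherwise.
\end{itemize}
The new index always satisfies the hypothesis of (iv) at $x$. By (i)--(iii),
\begin{equation}\label{gain}
p_{I(j,x)}(x)\ge p_j(x)+\sigma1_{\{v(x)>\kappa,\ I(j,x)>j\}} .
\end{equation}

Let $\iota_0=I(0,X_0)$ and $\iota_{n+1}=I(\iota_n,X_{n+1})$, and let P1 play $f_{\iota_n}(X_n)$ at stage $n$. Put $\beta_n=1$ if $v(X_n)>\kappa$ and $\iota_n=k(X_n)-1$, and $\beta_n=0$ otherwise. Then $\beta_0=0$, and $\iota_n$ is a Borel function of $(X_n,\beta_n)$. Hence this is a one-bit strategy.

\emph{Step 4: the guarantee.} Fix $x\in X'$ and $\pi^2$. By (iv) and \eqref{gain}, $Y_n=R_n+p_{\iota_n}(X_n)$ is a submartingale. It is dominated by $\sum_i|c_i|+2$, and satisfies $Y_0\ge p_0(x)\ge-1$ and $\E Y_n\le1$. Summing its expected increments gives
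\begin{equation}\label{budget}
\E\sum_{n\ge0}\rho_{\iota_n}1_{\{X_n\ne\Delta\}}+\sigma\,\E\,\#\{n\ge1:v(X_n)>\kappa,\ \iota_n>\iota_{n-1}\}\le2 .
\end{equation}
Both $Y_n$ and $R_n$ converge almost surely and in $L^1$, so $p_{\iota_n}(X_n)$ has a limit $L$.

Consider a path on which $L>\kappa$ and both random quantities in \eqref{budget} are finite. Since $p_j\le v$, we have $v(X_n)>\kappa$ for all large $n$. Then $\iota_n$ is eventually positive and nonincreasing, hence eventually a positive constant. This makes the first sum infinite, a contradiction. So $L\le\kappa$ almost surely, and
\[
\E R_\infty\ge Y_0-\kappa\ge v(x)-3\kappa .\qedhere
\]
\end{proof}

Call a Borel function $\phi:X\to(0,1]$ a \emph{clock} if $P\phi\le\phi$ on $K$ and $\E_x^{f,g}\phi(X_n)\to0$ for all $x$ and all pure stationary $f,g$.

\begin{lem}\label{lem5}
If $\phi$ is a clock, then $\sup_{\pi^2}\E_x^{f,\pi^2}\phi(X_n)\le M_f^n\phi(x)\to0$ for every stationary $f$ and every $x$.
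\end{lem}

\begin{proof}
The inequality follows by induction. By Lemma~\ref{lem1}, $M_f^n\phi$ decreases to a function $h=M_fh$, and $h=Ph(\cdot,f,g)$ for some pure stationary $g$. Put $M'u=\max_aPu(\cdot,a,g)$. Then $h\le M'h$ and $h\le\phi$, so $h\le h':=\lim_n(M')^n\phi$. In the same way, $h'=Ph'(\cdot,f',g)$ for some pure stationary $f'$. Hence $h'(x)=\E_x^{f',g}h'(X_n)\le\E_x^{f',g}\phi(X_n)\to0$.
\end{proof}

\begin{lem}\label{lem6}
If a clock $\phi$ exists, then P1 has a stationary strategy that guarantees $v(x)-3\kappa$ for $\nu$-almost every $x$.
\end{lem}

\begin{proof}
We keep $\psi$, $f_0$ and $p_0$, and define the other objects anew.

\emph{Step 1: imposing $f_0$ where the clock is large costs nothing.} Fix $\theta>0$. Let $T^\theta u$ equal $T_{f_0}u$ on $\{\phi>\theta\}$ and $Tu$ elsewhere. Define $y_0^\theta=\psi$ and
\[
y^\theta_n=\psi\vee T^\theta y^\theta_{n-1}\ \text{ on }\{\phi>1/n\},\qquad y_n^\theta=\psi\ \text{ elsewhere}.
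\]
These functions increase to some $y\le v$ with $y=\psi\vee T^\theta y$. We claim that $y=v$.

Put $y'=v\wedge(y+\phi/\theta)\ge\psi$. On $\{\phi>\theta\}$ we have $y'=v\ge Ty'$, because $v-\psi\le1$. Elsewhere, $Ty'\le Tv\wedge(Ty+\phi/\theta)\le y'$. By \eqref{extremal}, $y'\ge\Lambda v=v$, that is, $v-y\le\phi/\theta$. Moreover,
\[
v-y\le T_{f_0}v-T_{f_0}y\le M_{f_0}(v-y).
\]
Hence $v-y\le M^n_{f_0}\phi/\theta$ for every $n$, and the claim follows from Lemma~\ref{lem5}.

\emph{Step 2: the strategy.} Start with $\theta_1=1$ and $f^0=f_0$. Given $\theta_k$ and a stationary strategy $f^{k-1}$, put $Z_k=\{\phi>\kappa\theta_k\}$ and $M=M_{f^{k-1}}$. The function
\[
\sum_{i=0}^NM^i\big(v-y_n^{\kappa\theta_k}\big)+\frac{M^N\phi}{\kappa\theta_k}
\]
tends to $0$ pointwise when first $n\to\infty$ and then $N\to\infty$. Choose $N$ and $n=n_k\ge1/(\kappa\theta_k)$ so that this function, now denoted by $e_k$, satisfies $\nu(e_k>2^{-k})\le2^{-k}$. Then $e_k\to0$ outside a $\nu$-null Borel set. Put
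\[
u_k=y_{n_k}^{\kappa\theta_k},\qquad\theta_{k+1}=1/n_k,\qquad p_k=u_k-\kappa-\kappa\phi/\theta_k,\qquad E_k=\{p_k>p_0\}.
\]
Choose $f_k$ with $T_{f_k}u_k=T^{\kappa\theta_k}u_k$ and $f_k=f_0$ on $Z_k$. Let $f^k$ equal $f_k$ on $E_k$ and $f^{k-1}$ elsewhere.

We have $p_k\le p_0$ wherever $u_k=\psi$, and also wherever $\phi\ge\theta_k$. Therefore
\[
E_k\subset\{u_k>\psi\}\cap\{\theta_{k+1}<\phi<\theta_k\}.
\]
Thus the sets $E_k$ are disjoint. On $E_k$ we have $T_{f_k}u_k\ge u_k$, and so $T_{f_k}p_k\ge p_k$, because $P1\le1$ and $P\phi\le\phi$. It follows that $U_k:=p_0\vee\dots\vee p_k$ satisfies
\begin{equation}\label{Uk}
T_{f^k}U_k\ge U_k\ \text{ on }X,\qquad U_k-U_{k-1}=(p_k-p_0)^+,\qquad U_k\le v .
\end{equation}
Let $f$ equal $f_k$ on $E_k$ for each $k$, and $f_0$ elsewhere. For $j\ge k$ we have $Z_k\subset Z_j$, so $f_j=f_0$ on $Z_k$. Hence $f=f^{k-1}$ on $Z_k$.

\emph{Step 3: the guarantee.} Fix $x$ with $e_k(x)\to0$, and let P1 use $f$ against any $\pi^2$. Let $\tau_0=0$, and let $\tau_k$ be the first $n$ with $X_n\notin Z_k$. Until $\tau_k$, P1 plays $f^{k-1}$. With $M$ and $N$ as at stage $k$ of Step 2, Markov's inequality gives $\Pr(\tau_k>i)\le M^i\phi(x)/(\kappa\theta_k)$ for all $i$. Thus $\tau_k<\infty$ almost surely. Since $0\le v-u_k\le1$, splitting according to $\tau_k=0,\dots,N$ or $\tau_k>N$ gives
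\begin{equation}\label{err}
\E(v-u_k)(X_{\tau_k})\le e_k(x)\to0 .
\end{equation}

Put $\gamma_k=\E[R_{\tau_k}+U_k(X_{\tau_k})]\le1$, so that $\gamma_0=p_0(x)$. Optional stopping between $\tau_{k-1}$ and $\tau_k$, together with \eqref{Uk}, gives
\[
\gamma_k-\gamma_{k-1}\ge\E(p_k-p_0)^+(X_{\tau_k})\ge0 .
\]
Hence these expectations tend to $0$. Off $Z_k$ we have $(p_k-p_0)^+\ge\kappa(v-\kappa)^+-(v-u_k)$. So \eqref{err} yields $\E(v-\kappa)^+(X_{\tau_k})\to0$. Finally,
\[
p_0(x)\le\gamma_k\le\E R_{\tau_k}+\kappa+\E(v-\kappa)^+(X_{\tau_k}).
\]
Since $\phi>0$ and $\theta_k\to0$, the times $\tau_k$ increase to the hitting time of $\Delta$, which may be infinite. Therefore $\E R_{\tau_k}\to\E R_\infty$, and $\E R_\infty\ge v(x)-3\kappa$.
\end{proof}

We now return to the original SMG and state the main theorem.

\begin{thm}\label{thm1}
Suppose that Assumptions~\ref{ass1} and~\ref{ass2} hold.

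(a) The game has a Borel value $V^*$, with $|V^*|\le w$ and $TV^*=V^*$. It is the only $u\in B_w(X)$ such that
\[
\Lambda u=u=\Gamma u .
\]
For every $\eps>0$, each player has a strategy that is $\eps$-optimal at every state.

(b) For each player, one-bit strategies are sufficient in the sense of Definition~\ref{def2}, and so are Markov strategies.

(c) Suppose that $D_n\to0$ almost surely for every initial state and every pair of pure stationary strategies. Then stationary strategies are sufficient for each player.

(d) Suppose that $\E_x^{f,g}[D_nw(X_n)]\to0$ for every $x$ and all pure stationary $f,g$. Then $V^*$ is the only solution of the Shapley equation in $B_w(X)$, and both players have optimal stationary strategies.

(e) A stationary strategy $f$ is optimal for P1 if and only if $T_fV^*=V^*$ and $\E_x^{f,\pi^2}[D_nV^*(X_n)^+]\to0$ for all $x$ and $\pi^2$. The symmetric statement holds for P2.

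If all the laws $Q([0,\infty),dy|x,a,b)$ are absolutely continuous with respect to one probability measure, in particular if $X$ is countable, then the strategies in (b) and (c) can be chosen $\eps$-optimal at every state.
\end{thm}

\begin{proof}
We pass to the normalized game, so that $V^*=wv$. By symmetry it is enough to construct strategies for P1.

(a) This is Lemma~\ref{lem3}. Uniqueness follows from \eqref{rate}, since a common fixed point satisfies $(\Gamma\Lambda)^ku=u$ for all $k$.

(b) The first claim is Lemma~\ref{lem4}. For the second, add the stage number to the state, so that $(x,n)$ moves to $(y,n+1)$. This gives a normalized game on $X\times\N$ with value $v(x)$ and clock $2^{-n}$. Apply Lemma~\ref{lem6} to it with $\nu\otimes\delta_0$. Its stationary strategies are Markov strategies of the original game.

(c) The inequality $P1\le1$ of the original game shows that $\phi=1/w$ satisfies $P\phi\le\phi$ in the normalized game. By \eqref{change}, $\hat\E_x\phi(X_n)=\E_xD_n/w(x)$. So $\phi$ is a clock, and Lemma~\ref{lem6} applies.

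(d) By \eqref{change}, $\phi\equiv1$ is a clock. Let $u$ be any bounded solution of $Tu=u$, and take $f,g$ as in Lemma~\ref{lem1}(a). For every $\pi^2$, Lemma~\ref{lem5} gives
\[
u(x)\le\E_x^{f,\pi^2}[R_n+u(X_n)]\longrightarrow V(x,f,\pi^2).
\]
Symmetrically, $V(x,\pi^1,g)\le u(x)$ for every $\pi^1$. So $u=v$, and $f,g$ are optimal.

(e) Under the two conditions, $v(x)\le\E[R_n+v^+(X_n)]\to V(x,f,\pi^2)$. Conversely, let $f$ be optimal. If P2 plays $b$ and then an $\eps$-optimal strategy, we obtain $v(x)\le G(v,x,f(x),b)+\eps$. Hence $T_fv\ge v=Tv$, and equality follows. Optimality at $X_n$ gives $v(X_n)\le\E[R_\infty-R_n\,|\,h_n]$. Therefore $\E v^+(X_n)\le\E\sum_{i\ge n}|c_i|\to0$.

For the last assertion, take the dominating measure as $\nu$, and let $N$ be the exceptional set. Almost surely the play is outside $N$ at all stages $n\ge1$. Modify the one-bit or stationary strategy on $N$ so that it plays $f_0$ and, in the one-bit case, sets the next bit to $0$. Nothing changes for initial states outside $N$. For $x\in N$, the payoff is at least $T_{f_0}(v-\eps)(x)\ge v(x)-\eps$. The Markov case is the stationary case on $X\times\N$, whose transitions are dominated by $\nu\otimes\sum_n2^{-n-1}\delta_n$.
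\end{proof}

\begin{remark}
By Proposition~\ref{prop1}(a), part (d) contains Theorem~1(a) of \citet{YGX}. It also applies, under Assumption~\ref{ass2}, whenever $|r|\le M\alpha$ and $D_n\to0$ under all pure stationary pairs, however slowly. Condition (Y1) and the bound $\alpha\ge\alpha_0$ already imply the hypothesis of (c). For finite action sets, parts (a) and (b) require nothing beyond absolute convergence of the payoff.
\end{remark}

\begin{remark}
Part (e) is the game version of the ``thrifty and equalizing'' criterion of \citet{DS}. It replaces Theorem~1(b) in the March 2021 version of \citet{YGX}, according to which a stationary pair is optimal as soon as its payoff solves the Shapley equation. That implication fails in one-state matching pennies. A pure $f$ and the uniform $g$ give the payoff $0=V^*$, although $f$ is not optimal.
\end{remark}

\section{Algorithm}\label{sec4}

Ordinary value iteration can fail under our assumptions. For instance, let $\alpha\equiv1$. At state $1$, P1 may stay, with zero sojourn time. He may instead receive the rate $1$ for a time $\log2$ and then enter an absorbing state with rate $-1$ and unit sojourn times. Then $V^*(1)=0$, while $T^n0(1)=1/2$ for all $n\ge1$.

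The remedy is to start from any $u_0\in B_w(X)$ and repeat the following two steps.
\begin{enumerate}
\item Compute $y=\Lambda u_k$ by the increasing iteration in \eqref{LG}.
\item Compute $u_{k+1}=\Gamma y$ by the decreasing iteration in \eqref{LG}.
\end{enumerate}
For finite action sets, each application of $T$ at a state amounts to solving a matrix game. The next theorem counts rounds of these two steps. No rate is claimed for the inner monotone limits.

\begin{thm}\label{thm2}
Under Assumptions~\ref{ass1} and~\ref{ass2}, $\|u_k-V^*\|_w\le1/k$ for all $u_0\in B_w(X)$ and $k\ge1$. For every $k$ there is a two-state model, with $w\equiv1$ and $u_0=0$, in which the error is at least $1/(16k)$.
\end{thm}

\begin{proof}
The upper bound is \eqref{rate}. For the lower bound, let $X=\{1,2\}$, let all sojourn times be $1$, and fix $q\in(0,1)$. At state $i$, player $i$ may stay, with $\alpha=r=0$. He may instead move to the other state, with $e^{-\alpha}=1-q$, and with $r=\alpha$ if $i=1$ and $r=-\alpha$ if $i=2$. Then
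\[
Tu(1)=u(1)\vee\big(q+(1-q)u(2)\big),\qquad Tu(2)=u(2)\wedge\big(-q+(1-q)u(1)\big).
\]
Let $h=q/(2-q)$. If $u(2)=-h+d$ with $0\le d\le h$, then \eqref{LG} gives $\Lambda u(1)=h+(1-q)d$ and $\Gamma\Lambda u(2)=-h+(1-q)^2d$. Hence $u_k(2)=-h+(1-q)^{2k}h$, and $V^*(2)=-h$. For $q=1/(4k)$ we have $(1-q)^{2k}\ge1/2$ and $h\ge1/(8k)$.
\end{proof}

\section{Examples}\label{sec5}

The following examples mark the limits of Theorem~\ref{thm1}. In each of them the action sets are finite and $\alpha\equiv1$.

\begin{example}[The error $\eps$ is needed in (c)]
We rescale a classical gambling example. Let $X=\N$, let all sojourn times be $\log2$, and let $0$ be absorbing with payoff rate $0$. P2 has a single action. At $n\ge1$, P1 may move to $n+1$ with $r=0$, or to $0$ with $r=2^{n+1}(1-1/n)$.

Assumption~\ref{ass1} holds with $w(n)=2^n$, and $D_n\to0$. Starting at $n$ and moving to $0$ from $N\ge n$ yields $2^n(1-1/N)$. So $V^*(n)=2^n$ for $n\ge1$, and no strategy is optimal. Every $sV^*$ with $s\ge1$ solves the Shapley equation. Here only (Y3) fails, and $Pw\le w$ holds with equality when P1 moves up.
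\end{example}

\begin{example}[Memory is needed in (b)]
Take three absorbing states $\oplus,\odot,\ominus$ with payoff rates $1,0,-1$ and unit sojourn times. The other states are $d_n$ and $s_n$, $n\ge1$, where $r=0$. Put $d_0=\oplus$.

At $d_n$, P1 chooses \emph{quit} or \emph{continue}, and P2 chooses \emph{up} or \emph{down}. Quitting leads to $\oplus$ against up and to $\odot$ against down. Continuing leads to $d_{n+1}$ against up and to $d_{n-1}$ against down. This is the Big Match on $\N$ of \citet{NR}. For the objective of reaching $\oplus$, its value at $d_n$ is $(n+2)/(2n+2)>1/2$, while the guarantee of any fixed stationary strategy of P1 tends to $0$ as $n\to\infty$ \citep[Theorem~4]{Kiefer}.

At $s_n$, P2 either moves to $s_{n+1}$ or chooses a fair lottery between $\ominus$ and $d_n$. Assumption~\ref{ass1} holds with $w\equiv1$. If the sojourn times at $d_n$ and $s_n$ are zero, then $V^*(s_1)\ge-1/4$. A stationary strategy guarantees at most $-1/2$, because P2 can wait for a large $n$.

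The gap persists with positive sojourn times. Take $\kappa=\delta=1/100$ and the strategy of Lemma~\ref{lem4} for a measure $\nu$ of full support. Since $v(d_n)>\kappa$, this strategy uses at most two indices $j$ at $d_n$, and both are positive. Let $\rho(d_n)>0$ be the smaller of the corresponding numbers $\rho_j$. Give $d_n$ the sojourn time $\delta\rho(d_n)$, and give $s_n$ the sojourn time $\delta2^{-n}$. By \eqref{budget}, the expected time spent outside the absorbing states is at most $3\delta$ against every strategy of P2. Hence
\[
V^*(s_1)\ge-\tfrac14-3\kappa-3\delta=-0.31,\qquad\sup_f\inf_{\pi^2}V(s_1,f,\pi^2)\le-\tfrac12e^{-\delta}<-0.49 .
\]
Interchanging the discount factor and the sojourn time at each state gives the same payoffs, with unit sojourn times and $\alpha>0$. Thus, even for bounded payoffs and one initial state, stationary strategies can fail when either (Y1) or the lower bound on $\alpha$ is dropped.
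\end{example}

\begin{example}[The null set is needed in (b) and (c)]
\citet[Theorem~2]{Kiefer} construct a reachability game on a countable set $S$ in which P1 has at most two actions and P2 has countably many. P1 can reach the target almost surely from every state. However, against any strategy that uses only the stage number and a finite memory, P2 can make the probability of reaching it at most $\eps$ from some initial state.

Let the states now be $(s,\xi)$, where $s\in S$ and $\xi=\{\xi_0<\xi_1<\cdots\}$ lies in the Polish space of infinite subsets of $\N$. At $(s,\xi)$, P2 may use only his first $\xi_0+1$ actions, and the next state is $(s',\xi\setminus\{\xi_0\})$. Off the target, $r=0$ and sojourn times are zero. The target is absorbing, with $r=1$ and unit sojourn times. Then $w\equiv1$ and $V^*\equiv1$.

Consider a Borel strategy of P1 that uses the stage number and one bit, with deterministic updates. Its rules at the states $(\cdot,\xi)$ define a point $\pi_\xi$ in the compact metrizable space of such strategies on $S$, and $\xi\mapsto\pi_\xi$ is Borel. By \citet{GP}, for every finite Borel partition of the infinite subsets of an infinite set, some infinite subset has all its infinite subsets in one cell. Apply this repeatedly, to the preimages of partitions of vanishing mesh, and diagonalize. We obtain an infinite $J\subset\N$ and a strategy $\pi$ on $S$ such that $\pi_\xi\to\pi$ as $\min\xi\to\infty$ with $\xi\subset J$.

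Choose $s_0$ and a reply $\pi^2$ that hold $\pi$ to $\eps$. Let $F_n$ be a finite set that contains the $n$th transition $(s,a,b,s')$ of this play with probability at least $1-2^{-n}\eps$. Choose $\xi_0<\xi_1<\cdots$ in $J$ so large that two conditions hold for each $n$. First, the actions $b$ occurring in $F_n$ are among the first $\xi_n+1$. Second, whenever $\xi'\subset J$ and $\min\xi'\ge\xi_n$, the stage-$n$ rules of $\pi_{\xi'}$ and $\pi$ on $F_n$ have equal updates, and mixed actions within $2^{-n}\eps$ in total variation.

From $(s_0,\xi)$, let P2 follow $\pi^2$ as long as this is allowed. The two plays can be coupled to agree forever, except with probability $4\eps$. So P1 obtains at most $5\eps$. Thus no one-bit or Markov strategy is $1/2$-optimal at every state.

For (c), add the stage number $n$ to the state and freeze it at the target. Use sojourn times $\log2$, the payoff rate $2^n$ at the target, and $w=2^n$. Then $D_n\to0$. From states with $n=0$ the payoffs are as before, and a stationary strategy is a Markov strategy of the previous game.
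\end{example}

\section{Conclusion}\label{sec6}

Under a non-strict Lyapunov inequality and a continuity-compactness condition, a zero-sum SMG has a Borel value, with no regularity condition, no lower bound on the discount factors and no contraction. Two stopping problems identify this value and approximate it at the rate $1/k$. One bit of memory or a step counter suffices for $\eps$-optimal play at almost every initial state, and conditions on pure stationary pairs restore stationarity and exact optimality.

Two questions remain. The first is to find conditions that bound the inner iterations of Section~\ref{sec4}. The second is whether one bit still suffices when only one player has compact action sets and the other has, say, countably many actions. The game of \citet{Kiefer} used above shows that it can fail for the player with compact action sets, so the question concerns his opponent.

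\end{document}
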